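# A SIGNAL THRESHOLD FOR TESTING SPARSE CONDITIONAL INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Max BEGIN test detects a conditional covariance with $h$ active interactions among $M$ candidates and $L^2$ norm $\rho$ from order $h\log M/\rho^2$ observations. This order is known to be optimal when $h\le M^{1/2-\varepsilon}$ and $\rho\le h^{-1/2}$. We study stronger signals under the same design, with independent fair conditioning bits and a known assignment law. When all interactions are candidates and $M^\varepsilon\le h\le M^{1/2-\varepsilon}$, we show that the order remains optimal while $\rho^2\log M$ is below a small constant. It ceases to be optimal when $\rho^2\log M\to\infty$. For every candidate set, order $h^{1-c_0\rho^2}\log M/\rho^2$ observations suffice, where $c_0>0$ is a small absolute constant. At $\rho=1$, the exponent improves to $7/8$, up to logarithms. A second construction shows that no bound valid for all candidate sets can have exponent below $2/3$. The new tests use exhaustive search.

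## 1 INTRODUCTION

Sparsity makes conditional independence testable when the conditioning variable has many more states than there are observations. The binary expansion group intersection network (BEGIN; Anonymous, 2026) uses this principle by expanding the conditional covariance of two signs in products of the conditioning bits. Its Max BEGIN test scans $M$ estimated coefficients. Theorem 4.1 of that paper shows that the scan has optimal sample order $h\log M/\rho^2$ for $h\le M^{1/2-\varepsilon}$ active interactions, provided that $\rho\sqrt h\le1$.

The last restriction excludes every fixed signal once $h$ is large. It arises because a covariance of signs lies in $[-1,1]$, and the alternatives in the lower bound must respect this range. Whether it can be removed therefore depends on the structure of functions that are both sparse and bounded.

We show that the restriction can be greatly relaxed but cannot be removed. When all interactions are candidates and $M^\varepsilon\le h\le M^{1/2-\varepsilon}$, the threshold is of order $\rho=(\log M)^{-1/2}$. For a fixed signal, the optimal sample size is polynomially smaller in $h$ than the Max BEGIN order.

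The proof separates two kinds of spectra. If the active interactions satisfy many multiplicative relations, a set with a short description carries enough signal to be detected. Otherwise, boundedness allows the covariance to be encoded approximately by a small fraction of its terms. Section 3 states the bounds, and Section 4 develops this dichotomy.

## 2 RELATED WORK

Detection in sparse regression was studied by Ingster et al. (2010) and Arias-Castro et al. (2011), and for binary responses by Mukherjee et al. (2015). With known noise variance, a strong linear signal can be detected from the response variance. That route is unavailable for a sign-valued response. Our lower bounds use the second-moment and overlap calculations in Appendix L.2 of the BEGIN paper, with different priors.

Exactly learning an $h$-sparse Boolean function of $r$ bits takes order $hr$ random examples (Haviv & Regev, 2016; Ye, 2026). Functions of $\log_2h$ unknown bits can be tested from roughly $\sqrt h$ examples, up to factors logarithmic in $h$ and $r$ (Beretta et al., 2025). For general bounded sparse functions with $h\le M^{1/2-\varepsilon}$, we know of no earlier detection bound sublinear in $h$.

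Several tools are borrowed. Sampling the terms of an expansion is Maurey's method (Pisier, 1981). Compression by a random subset of coordinates appears in Katz & Trevisan (2000). Ye (2026) applies multilinear majority to independent spectral approximations of a Boolean function. Those approximations use more than $h$ draws and have small $L^2$ error. Ours use far fewer than $h$ terms, and we control their error through the $U^2$ norm of Gowers (2001). Lemma C.2 adapts the boosting argument of Trevisan et al. (2009).

## 3 TESTING STRONG SPARSE INTERACTIONS

**Notation.** For $x\in\{\pm1\}^r$ and $\Gamma\in\{0,1\}^r$, write $x_\Gamma=\prod_ix_i^{\Gamma_i}$, so that $x_\Gamma x_\Lambda=x_{\Gamma\oplus\Lambda}$. Every function on the cube has an expansion $f(x)=\sum_\Gamma\widehat f(\Gamma)x_\Gamma$. Inner products and $L^2$ norms use the uniform distribution.

A *dictionary* is a set $\mathcal T$ of $M\ge2$ labels. It is *complete* if $M=2^r$. We call $f$ *$h$-sparse* if it has at most $h$ nonzero coefficients, all in $\mathcal T$.

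We observe $n$ independent copies of $(A,\boldsymbol B,C)$, where $A,C$ are signs and $\boldsymbol B$ is uniform on $\{\pm1\}^r$. The *assignment law* of $A$ given $\boldsymbol B$ is known. Put
$$\mathfrak c(\boldsymbol B)=\operatorname{Cov}(A,C\mid\boldsymbol B),\qquad Y=\{A-\mathbf E[A\mid\boldsymbol B]\}C.$$
Then $|\mathfrak c|\le1$, $|Y|\le2$, and $\mathbf E[Y\mid\boldsymbol B]=\mathfrak c(\boldsymbol B)$. The null hypothesis $A\perp\!\!\!\perp C\mid\boldsymbol B$ is equivalent to $\mathfrak c=0$. Max BEGIN rejects when
$$\max_{\Gamma\in\mathcal T}|\widehat\beta_\Gamma|>\sqrt{2\log(2M/\alpha)/n},\qquad\widehat\beta_\Gamma=\frac1n\sum_iY_iB_{i,\Gamma}.\tag{3.1}$$

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$, and let $0<\rho\le1$. Let $n^*=n^*(\mathcal T,h,\rho)$ be the least $n$ such that, for every assignment law, some level-$\alpha$ test has power at least $1-\delta$ whenever $\mathfrak c$ is $h$-sparse and $\|\mathfrak c\|_2\ge\rho$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\alpha,\delta$ and, where it appears, $\varepsilon>0$. Inequality (L.2) of the BEGIN paper gives, for all $\mathcal T,h,\rho$,
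$$n^*\lesssim h\log M/\rho^2.\tag{3.2}$$

### 3.1 Lower and upper bounds

**Theorem 3.1 (Lower bounds).** *Let $1\le h\le M^{1/2-\varepsilon}$.*

*(a) For every dictionary on $r$ bits and every $\rho^2\le1/(2r+4)$,*
$$n^*\gtrsim\frac{h\log M}{\rho^2}.$$

*(b) For the complete dictionary and every $0<\rho\le1$,*
$$n^*\gtrsim\frac{\min\{h,(h^2\log M)^{1/3}\}}{\rho^2}\gtrsim\frac{h^{2/3}}{\rho^2}.$$

*Both bounds hold for the fair assignment law.*

**Theorem 3.2 (Sublinear sample order).** *Let $c_0=10^{-5}$. For every dictionary and every $2\le h\le M$:*

*(a) For every $0<\rho\le1$,*
$$n^*\lesssim\frac{h^{1-c_0\rho^2}\log M}{\rho^2}.$$

*(b) For $\rho=1$, we have $n^*\lesssim h^{7/8}(\log h)^2\log M$.*

At $\rho=1$, the covariance is sign-valued and $AC=\mathfrak c(\boldsymbol B)$. Part (b) therefore distinguishes an arbitrary sparse Boolean function from random labels with polynomially fewer examples than exact learning requires.

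### 3.2 The signal threshold

**Corollary 3.3 (Range of the Max BEGIN order).** *Let the dictionary be complete and $M^\varepsilon\le h\le M^{1/2-\varepsilon}$. Then*
$$n^*\asymp\frac{h\log M}{\rho^2}\quad\text{if }\rho^2\log_2M\le\tfrac16,\qquad n^*=o\Big(\frac{h\log M}{\rho^2}\Big)\quad\text{if }\rho^2\log M\to\infty.$$

The first statement follows from Theorem 3.1(a) and (3.2), since $6r\ge2r+4$. The second follows from Theorem 3.2(a), since $h^{-c_0\rho^2}\le\exp(-c_0\varepsilon\rho^2\log M)$.

The quadratic saving in the exponent also has the best possible order among bounds whose constant is independent of $\rho$. Suppose that $n^*\lesssim h^{1-\phi(\rho)}\log M/\rho^2$ for all parameters. For small $\rho$, take the complete dictionary with $r=\lfloor1/(2\rho^2)\rfloor-2$ and $h=\lceil M^{1/4}\rceil$. Theorem 3.1(a) gives $h^{\phi(\rho)}\lesssim1$, and hence $\phi(\rho)\lesssim\rho^2$.

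### 3.3 Examples

1. *Addresses sharing a small pool.* Split $x=(y,z)$, where $y$ takes $m$ values. For each $y$, let $f(y,\cdot)$ be a randomly signed interaction of $z$, drawn from one hidden pool of size $t$. This variant of the classical addressing function has at most $mt$ terms. With $m=t^2$, we have $h=t^3$, and hiding the pool forces order $m=h^{2/3}$ observations. Appendix A optimizes this construction to prove Theorem 3.1(b).

2. *A strong signal missed by Max BEGIN.* Let the dictionary be complete and $h\le M^{1/2}$. Choose $k$ with $4^k\le h<4^{k+1}$, and consider the scaled bent function
$$f(x)=\rho\prod_{i=1}^k\frac{1+x_{2i-1}+x_{2i}-x_{2i-1}x_{2i}}2.$$
It has $|f|\equiv\rho$ and $4^k$ coefficients of magnitude at most $2\rho/\sqrt h$. For $n\le h\log M/(32\rho^2)$, the test (3.1) has power at most $\alpha+2M^{-1/16}$ against a law with $\mathfrak c=f$ (Appendix A). Thus (3.1) does not attain the improvement in Theorem 3.2.

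## 4 ENERGY AND COMPRESSION

For a function $f$, put $\nu(\Gamma)=\widehat f(\Gamma)^2$ and $R(x)=\sum_\Gamma\nu(\Gamma)x_\Gamma$. Let $*$ denote convolution of sequences under $\oplus$. The weighted additive *energy* of the spectrum is
$$\mathcal E(f)=\mathbf E_xR(x)^4=\sum_\Gamma(\nu*\nu)(\Gamma)^2.$$
It is nondecreasing in each $|\widehat f(\Gamma)|$. Also,
$$|R|\le\|f\|_2^2,\qquad\sum_\Gamma\nu(\Gamma)^2=\mathbf E_xR(x)^2\le\mathcal E(f)^{1/2}.\tag{4.1}$$

Both of our tests use the following scan.

**Lemma 4.1 (Normalized scan).** *Fix countably many functions $g_a$ and weights $\lambda_a\ge1$ with $\sum_ae^{-\lambda_a}\le1$. Reject if, for some $a$,*
$$\sum_iY_ig_a(\boldsymbol B_i)>\Big\{8\big(\lambda_a+\log(1/\alpha)\big)\sum_ig_a(\boldsymbol B_i)^2\Big\}^{1/2}.$$
*This test has level at most $\alpha$. There is $K_0=K_0(\alpha,\delta)$ such that its power is at least $1-\delta$ whenever, for some $a$ and $b$, we have $\langle\mathfrak c,g_a\rangle\ge b\|g_a\|_2>0$ and $nb^2\ge K_0\lambda_a$.*

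**Proposition 4.2 (Large energy).** *For $0<\omega\le1$, there is a level-$\alpha$ test using*
$$n\lesssim\omega^{-1/2}\log^2(2/\omega)\log M$$
*observations that has power at least $1-\delta$ whenever the spectrum of $\mathfrak c$ lies in $\mathcal T$ and $\mathcal E(\mathfrak c)\ge\omega$.*

For small energy, we bound the number of functions that need to be scanned. Call a finite set $\mathcal N$ an *$\omega$-cover* if every $h$-sparse $\mathfrak c$ with $\|\mathfrak c\|_\infty\le1$, $\|\mathfrak c\|_2\ge\rho$, and $\mathcal E(\mathfrak c)\le\omega$ satisfies
$$\langle\mathfrak c,g\rangle\ge\rho\|g\|_2/4>0\quad\text{for some }g\in\mathcal N.$$

**Proposition 4.3 (Small energy).** *Let $2\le h\le M$.*

*(a) If $\rho^2\log h\ge2\cdot10^5$, there is an $h^{-3/2}$-cover with $\log|\mathcal N|\lesssim h^{1-c_0\rho^2}\log M$.*

*(b) If $\rho=1$, there is a $c_1h^{-7/4}$-cover with $\log|\mathcal N|\lesssim h^{7/8}\log M$, where $c_1\in(0,1)$ is an absolute constant.*

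The mechanism is simplest when $f^2=1$. Form a *thinned copy* $f+Z$ by retaining each term of $f$ independently with probability $q$ and dividing it by $q$. Three independent copies $g_i=f+Z_i$ satisfy
$$\frac{g_1+g_2+g_3-g_1g_2g_3}2=f-\frac{f(Z_1Z_2+Z_1Z_3+Z_2Z_3)+Z_1Z_2Z_3}2.\tag{4.2}$$
The linear errors cancel. The remaining error can be much larger than $f$, but small energy spreads it over so many interactions that it has little correlation with any $h$-sparse function. For general bounded $f$, we multiply order $\rho^{-2}$ shifted copies and cancel the linear errors with a weight that has a short description.

These propositions prove Theorem 3.2. If $\rho^2\log h<2\cdot10^5$, then $h^{-c_0\rho^2}\ge e^{-2}$, and part (a) follows from (3.2). Otherwise, take $\omega=h^{-3/2}$ and run two tests, each at level $\alpha/2$. The first is Proposition 4.2. The second is Lemma 4.1 on the cover, with all weights equal to $1+\log|\mathcal N|$ and $b=\rho/4$. Every alternative is detected by one of them, so
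$$n^*\lesssim h^{3/4}(\log h)^2\log M+h^{1-c_0\rho^2}\log M/\rho^2.$$
The second term dominates up to a constant. The same argument with $\omega=c_1h^{-7/4}$ proves part (b). □

## 5 DISCUSSION

For the complete dictionary and polynomial sparsity below $M^{1/2}$, the Max BEGIN order extends from signals of size $h^{-1/2}$ to signals of size $(\log M)^{-1/2}$, and to no larger order. Beyond this threshold, the range of a covariance constrains its coefficients enough to make detection easier.

Several questions remain open. We do not determine the exponent of $h$ at a fixed signal; at $\rho=1$, our bounds place it between $2/3$ and $7/8$. Corollary 3.3 does not cover large constant values of $\rho^2\log M$ or subpolynomial sparsity. The constant $c_0$ is not optimized, and Theorem 3.2(a) gives no practical gain at ordinary sample sizes. The tests also require $h$ and $\rho$ and search exponentially large families. We do not know whether an efficient test can obtain a comparable saving.

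## REFERENCES

Anonymous. Binary expansion group intersection network. Manuscript under review for ICLR 2027, 2026.

Ery Arias-Castro, Emmanuel J. Candès, and Yaniv Plan. Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *The Annals of Statistics*, 39(5):2533–2556, 2011.

Lorenzo Beretta, Nathaniel Harms, and Caleb Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.

Parikshit Gopalan, Ryan O'Donnell, Rocco A. Servedio, Amir Shpilka, and Karl Wimmer. Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40(4):1075–1100, 2011.

W. T. Gowers. A new proof of Szemerédi's theorem. *Geometric and Functional Analysis*, 11:465–588, 2001.

Ishay Haviv and Oded Regev. The list-decoding size of Fourier-sparse Boolean functions. *ACM Transactions on Computation Theory*, 8(3), 2016.

Yuri I. Ingster, Alexandre B. Tsybakov, and Nicolas Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526, 2010.

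Jonathan Katz and Luca Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *ACM Symposium on Theory of Computing*, 2000.

Rajarshi Mukherjee, Natesh S. Pillai, and Xihong Lin. Hypothesis testing for high-dimensional sparse binary regression. *The Annals of Statistics*, 43(1):352–381, 2015.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Luca Trevisan, Madhur Tulsiani, and Salil Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *IEEE Conference on Computational Complexity*, 2009.

Zekun Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.

## APPENDIX

Appendix A proves the lower bounds. Appendix B treats large energy, and Appendix C constructs the covers.

## A PROOF OF THEOREM 3.1

For $|f|\le1$, define $\mathbf P_f(A=a,C=c\mid\boldsymbol B)=\{1+acf(\boldsymbol B)\}/4$. This law has fair assignment and conditional covariance $f$. If $f,f'$ are independent draws from a prior, its $n$-observation mixture has chi-square divergence from $\mathbf P_0^{\otimes n}$ satisfying
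$$1+\chi^2=\mathbf E(1+\langle f,f'\rangle)^n\le\mathbf Ee^{n\langle f,f'\rangle}.$$
Put $\Delta=1-\alpha-\delta$. If $\chi^2\le\Delta^2$, the total variation distance is at most $\Delta/2$. Every level-$\alpha$ test then has average power below $1-\delta$.

Let
$$U=\log\{1+(M/h^2)\log(1+\Delta^2/4)\}.$$
Since $M/h^2\ge M^{2\varepsilon}$, we have $U\gtrsim\log M$. Suppose $J,J'$ are independent uniform $t$-subsets of a set of size $M'$, with $t^2/M'\le h^2/M$. Then $I=|J\cap J'|$ satisfies $\mathbf E\binom Il\le\binom tl(t/M')^l$. The binomial theorem gives
$$\mathbf Ee^{UI}\le\exp\{(t^2/M')(e^U-1)\}\le1+\Delta^2/4.\tag{A.1}$$

**Part (a).** Choose a uniform $h$-subset $J\subseteq\mathcal T$, and let $f=\rho h^{-1/2}\sum_{\Gamma\in J}\xi_\Gamma x_\Gamma$ with independent fair signs. For each $J$, Hoeffding's inequality and a union bound give
$$\mathbf P(\|f\|_\infty>1\mid J)\le2^{r+1}e^{-1/(2\rho^2)}<1/2.$$
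Given $J$, condition the signs on $\|f\|_\infty\le1$. The resulting sign law is invariant under $f\mapsto-f$ and has density at most two relative to the fair law.

By this symmetry, we may replace the exponential by $\cosh$. Since $\cosh-1$ is nonnegative, the density bound gives
$$\mathbf E[e^{n\langle f,f'\rangle}\mid J,J']-1\le4\{\cosh(n\rho^2/h)^I-1\}.$$
For $n\le hU/\rho^2$, inequality (A.1) now yields $\chi^2\le\Delta^2$.

**Part (b).** Let $m$ be the largest power of two not exceeding $\min\{h,(h^2r)^{1/3}\}$. Put $t=\lfloor h/m\rfloor\ge h/(2m)$. Write $x=(y,z)$, where $y$ contains $\log_2m$ bits.

Choose a uniform $t$-subset $J$ of the $M'=M/m$ interaction labels of $z$. Independently for each $y$, choose a uniform $\Gamma(y)\in J$ and a fair sign $\xi_y$. Set
$$f(y,z)=\rho\,\xi_yz_{\Gamma(y)}.$$
Then $|f|\equiv\rho$, and $f$ has at most $mt\le h$ nonzero coefficients. Also $t^2/M'\le h^2/M$.

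Orthogonality gives
$$\langle f,f'\rangle=\frac{\rho^2}m\sum_y\xi_y\xi'_y\mathbf 1\{\Gamma(y)=\Gamma'(y)\}.$$
Given $J,J'$, the summands are independent, and each is nonzero with probability $I/t^2$. For $\lambda=n\rho^2/m\le1$,
$$\mathbf E[e^{n\langle f,f'\rangle}\mid J,J']=\Big\{1+\frac I{t^2}(\cosh\lambda-1)\Big\}^m\le e^{m\lambda^2I/t^2}\le e^{4r\lambda^2I}.$$
The last step uses $m/t^2\le4m^3/h^2\le4r$. Since $U\gtrsim r$, inequality (A.1) applies whenever $\lambda$ is below a sufficiently small constant. Hence $n^*\gtrsim m/\rho^2$. □

**The power bound in Example 2.** Under $\mathbf P_f$, the variable $Y$ is a sign. For the stated $n$, every active coefficient is at most one quarter of the threshold in (3.1). By Hoeffding's inequality, an active coordinate crosses the threshold with probability at most $2M^{-9/16}$. An inactive coordinate does so with probability at most $\alpha/M$. Summing over the coordinates proves the bound.

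## B PROOFS OF LEMMA 4.1 AND PROPOSITION 4.2

### B.1 The normalized scan

Under the null, condition on all $\boldsymbol B_i$. The $Y_i$ are then independent, centered, and bounded by two. Hoeffding's inequality bounds the rejection probability for index $a$ by $\alpha e^{-\lambda_a}$. A union bound proves the level.

For power, normalize $\|g_a\|_2=1$. The left side of the rejection rule has mean at least $nb$ and variance at most $4n$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta$,
$$\sum_iY_ig_a(\boldsymbol B_i)\ge nb-\sqrt{8n/\delta},\qquad\sum_ig_a(\boldsymbol B_i)^2\le2n/\delta.$$
These inequalities force rejection when $nb^2\ge K_0\lambda_a$ and $K_0$ is large enough. □

### B.2 Large energy

Form $\nu$ and $R$ from $\mathfrak c$, and put $\ell=\log(2/\omega)$. Write $\nu(D)=\sum_{\Gamma\in D}\nu(\Gamma)\le1$.

**A short approximation to $R$.** Points with $|R|\le\omega^{1/4}/2$ contribute at most $\omega/16$ to the energy. The other points lie in $O(\ell)$ ranges $\tau<|R|\le2\tau$, with $\tau=2^{-k}$ and $k\ge1$. Thus some such $\tau$ satisfies
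$$\pi:=\mathbf P_x(|R|>\tau)\gtrsim\frac\omega{\ell\tau^4}.\tag{B.1}$$
In particular, $\log(48/(\pi\tau))\lesssim\ell$.

Consider the random function equal to $x_\Gamma$ with probability $\nu(\Gamma)$ and to zero with the remaining probability. Its mean is $R$. Average
$$L=\lceil18\tau^{-2}\log(48/(\pi\tau))\rceil\lesssim\ell/\tau^2$$
independent copies. By Hoeffding's inequality and averaging over $x$, some realization $\widetilde R$ satisfies $|\widetilde R-R|\le\tau/3$ outside a set of measure at most $\pi\tau/24$.

Let $\psi=\operatorname{sign}(\widetilde R)\mathbf 1\{|\widetilde R|>2\tau/3\}$ and $v=\|\psi\|_2^2$. Outside the exceptional set, $\psi\ne0$ whenever $|R|>\tau$, and $\psi R\ge\tau|\psi|/3$. Therefore
$$v\ge\pi/2,\qquad\langle R,\psi\rangle\ge\tau v/3-\pi\tau/12\ge\tau v/6.$$

**A set carrying enough signal.** For $0<t<1$, put $D_t=\{\Gamma\in\mathcal T:\widehat\psi(\Gamma)>t\}$. Parseval's identity gives
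$$t^2|D_t|\le v,\qquad\int_0^1\nu(D_t)\,dt\ge\langle R,\psi\rangle\ge\tau v/6.$$
The interval below $t_0=\tau v/12$ contributes at most $\tau v/12$ to the integral. Since $\int_{t_0}^1dt/t\lesssim\ell$, some $D=D_t$ has $\nu(D)\gtrsim\tau v/(t\ell)$. Using (B.1),
$$\nu(D)^2\gtrsim\frac{\tau^2v|D|}{\ell^2}\gtrsim\frac{\omega L|D|}{\ell^4}.\tag{B.2}$$

For $s\ge1$, let $\mathcal D_s$ contain all $s$-subsets of $\mathcal T$. Also include every level set obtainable as above from a list of $s$ functions in $\{0\}\cup\{x_\Gamma:\Gamma\in\mathcal T\}$ and an integer $1\le k\le s$. These families do not depend on $\mathfrak c$. Each $\psi$ has at most $M+1$ distinct level sets, so
$$|\mathcal D_s|\le M^s+s(M+1)^{s+1}\le M^{6s}.$$
Since $k\le L$ in our construction, the set in (B.2) belongs to $\mathcal D_s$ for $s=\min\{L,|D|\}$.

**The test.** Take two independent samples of size $n$. From the first, form $g_D=\sum_{\Gamma\in D}\widehat\beta_\Gamma x_\Gamma$ for every $s$ and $D\in\mathcal D_s$. Apply Lemma 4.1 to the second, with weights $7s\log M$ and with $\delta/2$ in place of $\delta$. The level is at most $\alpha$, because $\sum_sM^{-s}\le1$.

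For the set in (B.2), the variable $\langle\mathfrak c,g_D\rangle$ has mean $\nu(D)$ and variance at most $4\nu(D)/n$. Moreover, $\mathbf E\|g_D\|_2^2\le\nu(D)+4|D|/n$. If $n\ge K_1\omega^{-1/2}\ell^2\log M$, then (B.2) gives
$$n\nu(D)\gtrsim K_1\sqrt{s|D|}\log M.$$
For large $K_1$, the Chebyshev and Markov inequalities show that, with probability at least $1-\delta/2$, we have $\langle\mathfrak c,g_D\rangle\ge\nu(D)/2$ and
$$\frac{n\langle\mathfrak c,g_D\rangle^2}{\|g_D\|_2^2}\gtrsim\min\Big\{n\nu(D),\frac{n^2\nu(D)^2}{|D|}\Big\}\gtrsim K_1s\log M.$$
The last step uses $s\le|D|$. Taking $K_1$ sufficiently large verifies the power condition of Lemma 4.1. □

## C PROOF OF PROPOSITION 4.3

Define the seminorm $\|g\|_{\mathcal T}=\{\sum_{\Gamma\in\mathcal T}\widehat g(\Gamma)^4\}^{1/4}$. For every $h$-sparse $f$, Hölder's inequality gives
$$|\langle f,g\rangle|\le h^{1/4}\|f\|_2\|g\|_{\mathcal T}.\tag{C.1}$$
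For random $g$, the quantity $(\mathbf E\|g\|_{\mathcal T}^4)^{1/4}$ also satisfies the triangle inequality.

### C.1 Thinning errors and a balancing weight

**Lemma C.1 (Fourth moments).** *Let $f$ have spectrum in $\mathcal T$, norm $\sigma=\|f\|_2$, and energy $\mathcal E$. Let $f+Z_i$ be independent thinned copies with retention probability $q\in(0,1]$. Let $u$ be a nonrandom function.*

*(a) If $|\widehat u|\le\eta$ on $\mathcal T\oplus\mathcal T=\{\Gamma\oplus\Lambda:\Gamma,\Lambda\in\mathcal T\}$, then*
$$\mathbf E\|uZ_1\|_{\mathcal T}^4\le3q^{-3}\eta\|u\|_2^3\mathcal E^{1/2}.$$

*(b) If $q^{-6}\mathcal E\le1$ and $k\ge2$, then*
$$\mathbf E\|uZ_1\cdots Z_k\|_{\mathcal T}^4\le6^k\|u\|_\infty^4\,\mathcal E\max\{q^{-2k}\sigma^{4k-8},q^{-6}\}.$$

*Proof.* Write $Z_1=\sum_\Lambda\zeta_\Lambda\widehat f(\Lambda)x_\Lambda$. The $\zeta_\Lambda$ are independent and centered, with second moment $m_2\le q^{-1}$ and fourth moment $m_4\le q^{-3}$.

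For (a), put $\mu=\widehat u^{\,2}\mathbf 1_{\mathcal T\oplus\mathcal T}$. At $\Gamma\in\mathcal T$, the coefficient of $uZ_1$ is $\sum_\Lambda\zeta_\Lambda\widehat f(\Lambda)\widehat u(\Gamma\oplus\Lambda)$. Its fourth moment is at most $3q^{-3}(\nu*\mu)(\Gamma)^2$. The Cauchy–Schwarz and Young inequalities give
$$\sum_\Gamma(\nu*\mu)(\Gamma)^2=\sum_\Gamma(\nu*\nu)(\Gamma)(\mu*\mu)(\Gamma)\le\mathcal E^{1/2}\|\mu\|_{\ell^1}\|\mu\|_{\ell^2}\le\mathcal E^{1/2}\eta\|u\|_2^3.$$

For (b), use the identity
$$\sum_\Gamma\widehat g(\Gamma)^4=\mathbf E_{x,a,b}\,g(x)g(xa)g(xb)g(xab),$$
where $x,a,b$ are independent uniform points multiplied coordinatewise. Expanding the four factors and averaging over the thinning gives
$$\begin{aligned}\kappa(a,b)&:=\mathbf E[Z_1(x)Z_1(xa)Z_1(xb)Z_1(xab)]\\&=m_2^2\{R(a)^2+R(b)^2+R(ab)^2\}+(m_4-3m_2^2)\sum_\Gamma\nu(\Gamma)^2.\end{aligned}$$
By independence of the copies, the left side of (b) is at most $\|u\|_\infty^4\mathbf E_{a,b}|\kappa|^k$. Minkowski's inequality and (4.1) yield
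$$(\mathbf E_{a,b}|\kappa|^k)^{1/k}\le3q^{-2}(\sigma^{4k-8}\mathcal E)^{1/k}+3q^{-3}\mathcal E^{1/2}.$$
Raise this to the power $k$ and use $(q^{-6}\mathcal E)^{k/2}\le q^{-6}\mathcal E$. □

Write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

**Lemma C.2 (Balancing weight).** *Let $W$ take values in $[1,K]$, and let $\eta>0$. There is a sum $\theta$ of at most $K/\eta^2$ terms $\pm(\eta/K)x_\Gamma$, with $\Gamma\in\mathcal T\oplus\mathcal T$, such that $u=\operatorname{clip}(\theta)W-1$ satisfies $|\widehat u|\le\eta$ on $\mathcal T\oplus\mathcal T$.*

*Proof.* Put $\Phi(t)=\int_0^t\operatorname{clip}(s)\,ds$ and $\Psi(\theta)=\mathbf E_x[W\Phi(\theta)-\theta]$. Then $\Psi(0)=0$. Since $W\Phi(t)-t\ge\Phi(t)-t\ge-1/2$, we have $\Psi\ge-1/2$. Since clipping is 1-Lipschitz,
$$\Psi(\theta+sx_\Gamma)\le\Psi(\theta)+s\widehat u(\Gamma)+Ks^2/2.$$
Start from $\theta=0$. Whenever some $\Gamma\in\mathcal T\oplus\mathcal T$ has $|\widehat u(\Gamma)|>\eta$, take the step $s=-(\eta/K)\operatorname{sign}\widehat u(\Gamma)$. Each step lowers $\Psi$ by at least $\eta^2/(2K)$, so there are at most $K/\eta^2$ steps. □

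### C.2 Bounded functions

We prove part (a). Set
$$j=\lceil450/\rho^2\rceil,\quad p=h^{-c_0\rho^2},\quad q=p\rho^2,\quad K=(7/p)^j,\quad\eta=h^{-3/8}.$$
The assumption $\rho^2\log h\ge2\cdot10^5$ gives
$$\log K\le451(\rho^{-2}\log7+c_0\log h)\le(\log h)/80.$$
Each of $j$, $5^j$, and $q^{-1}$ is at most $K$.

Let $\mathcal F$ consist of the $h$-sparse functions with coefficients in $h^{-2}\mathbb Z$ and
$$\|f\|_\infty\le2,\qquad\|f\|_2\le\rho,\qquad\mathcal E(f)\le h^{-3/2}.$$
We assign a short record to each $f\in\mathcal F$ and show that functions with the same record are close.

**The reconstruction identity.** Put $F=3+f\in[1,5]$. Apply Lemma C.2 to $W=F^{j-1}$, obtaining $w=\operatorname{clip}(\theta)$ and $u=wF^{j-1}-1$. Then $\|u\|_\infty\le K$. Since $\mathcal T\oplus\mathcal T$ contains the zero label,
$$\mathbf E_x[wF^j]\le5(1+\eta)\le10.\tag{C.2}$$

With $w$ fixed, draw $j$ independent thinned copies $f+Z_i$, and put $G_i=F+Z_i$. Expanding the product gives
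$$\sum_{i=1}^jG_i-w\prod_{i=1}^jG_i=jF-wF^j-N,\tag{C.3}$$
where
$$N=u\sum_{i=1}^jZ_i+\sum_{\substack{S\subseteq\{1,\dots,j\}\\|S|\ge2}}wF^{j-|S|}\prod_{i\in S}Z_i.$$

**The error.** By Lemma C.1(a), the first sum contributes at most
$$j\big(3q^{-3}\eta K^3h^{-3/4}\big)^{1/4}\le2K^{5/2}h^{-9/32}$$
to $(\mathbf E\|N\|_{\mathcal T}^4)^{1/4}$.

Lemma C.1(b) applies because $q^{-6}\mathcal E(f)\le K^6h^{-3/2}\le1$. Since $\sigma^2\le\rho^2=q/p$, the maximum in that lemma is at most $p^{-2k}q^{-6}$. The second sum therefore contributes at most
$$q^{-3/2}h^{-3/8}\sum_{k=2}^j\binom jk5^{j-k}(2/p)^k\le K^{5/2}h^{-3/8}.$$
As $K^{5/2}\le h^{1/32}$, we obtain $(\mathbf E\|N\|_{\mathcal T}^4)^{1/4}\le3h^{-1/4}$.

By Markov's inequality, $\|N\|_{\mathcal T}\le6h^{-1/4}$ with probability at least $15/16$. With probability at least $1/2$, the copies retain at most $2jqh\le902ph$ terms in total. Fix a realization with both properties.

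**Counting records.** The record of $f$ lists the signed labels defining $\theta$. For every retained term, it also lists the copy index, the label, and the original coefficient.

The first list has at most $Kh^{3/4}\le ph$ entries, each with at most $2M^2$ possible values. The second has at most $902ph$ entries, each with at most $jM(2h^2+1)$ possible values. Since $j\le h\le M$, the logarithm of the number of records is $O(ph\log M)$.

**Functions with the same record.** Suppose $f$ and $f'$ have the same record. They share $w$ and all the $G_i$, so (C.3) gives
$$j(f-f')=w\{F^j-(F')^j\}+N-N'.$$
Take the inner product with $f-f'$. By (C.2) and $\|f-f'\|_\infty\le4$, the first term on the right contributes at most $80$. By (C.1), the error terms contribute at most $24$. Hence
$$\|f-f'\|_2^2\le104/j\le\rho^2/4.$$

**The cover.** Let $\mathcal N$ contain one member of $\mathcal F$ for each record that occurs. Given $\mathfrak c$ as in the definition of a cover, put $f_0=\rho\mathfrak c/\|\mathfrak c\|_2$. Round its coefficients toward zero to multiples of $h^{-2}$, obtaining $f$.

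Neither operation increases the $L^2$ norm or the energy, and $\|f-f_0\|_\infty\le1/h\le\rho/4$. Thus $f\in\mathcal F$, and some $g\in\mathcal N$ satisfies $\|g-f_0\|_2\le3\rho/4$. Consequently,
$$\langle\mathfrak c,g\rangle\ge\langle f_0,g\rangle\ge\rho^2/4\ge\rho\|g\|_2/4>0.$$
This proves part (a). □

### C.3 Sign-valued functions

For part (b), the conditions $\|f\|_\infty\le1\le\|f\|_2$ force $f^2=1$. We use the granularity theorem of Gopalan et al. (2011): every coefficient of an $h$-sparse sign-valued function is an integer multiple of $2^{-\lceil\log_2h\rceil}$.

Take $q=h^{-1/8}$ and suppose $\mathcal E(f)\le c_1h^{-7/4}$. Then $q^{-6}\mathcal E(f)\le c_1/h\le1$. Write the right side of (4.2) as $f-N$. Lemma C.1(b), with $\sigma=1$ and $k=2,3$, gives
$$(\mathbf E\|N\|_{\mathcal T}^4)^{1/4}\le2(216c_1/h)^{1/4}\le h^{-1/4}/8$$
for a sufficiently small absolute $c_1$. By Markov's inequality, some realization has $\|N\|_{\mathcal T}\le h^{-1/4}/4$ and retains at most $6qh$ terms.

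Record its three thinned copies. By granularity, the logarithm of the number of records is $O(h^{7/8}\log M)$. If $f$ and $f'$ share a record, then (4.2) gives $f-f'=N-N'$. By (C.1),
$$\|f-f'\|_2^2=\langle f-f',N-N'\rangle\le1.$$
Both functions have norm one, so $\langle f,f'\rangle\ge1/2$. One representative of each record therefore forms the required cover. □
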